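# Theory Discovery below the Main Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorist without background knowledge can in general discover only theories whose quantifier complexity is close to that of the data. We show that this limitation disappears when the background knowledge has axioms of bounded complexity and lies, at bounded finite depth, on the structure side of Shelah's main gap.

Let $T$ be a theory in a countable language, axiomatized by $\Pi_m$ sentences, $m\ge2$. Suppose that each completion of $T$ with infinite models is classifiable and has depth at most $d$. Then every formula is equivalent in $T$ to a $\Pi_{m+d+10}$ formula. Consequently a single theorist converges, sentence by sentence, to the complete theory of each countable model of $T$ from $\Pi_{m+d+9}$ data.

In particular, data of bounded complexity suffice for every finitely axiomatized theory with fewer than $\beth_\omega$ models of cardinality $\beth_\omega$. For $m=2$, the dependence on $d$ is optimal up to an additive constant. The result is an analogue, for finite depth, of Lindström's theorem on categorical $\forall\exists$ theories.

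## 1. Introduction: Induction and Background Knowledge

A method of inquiry is reliable if it arrives at the truth in every world that the inquirer's assumptions leave open. Kelly and Glymour [11] asked how far such a method can go beyond its evidence, measured in quantifiers. They found that $\Pi_n$ data always suffice for the $\Pi_{n+1}$ theory of the world. They also found that, in a rich language and with no assumptions, no fixed level of data suffices for the whole theory. This is their *AE hierarchy*.

Inquirers do make assumptions, and Kelly and Glymour raise the question of which background theories give rise to solvable problems. The most ambitious version concerns the whole truth. What must we know about the world in order to discover its complete first-order theory from data of bounded complexity?

One answer is syntactic. Osherson, Stob and Weinstein [15] showed that a sentence can be decided in the limit from quantifier-free data just in case the background theory makes it equivalent to both a $\Sigma_2$ and a $\Pi_2$ sentence. This turns our question into one about eliminating quantifiers. It does not tell us what feature of the possible worlds would make the elimination possible.

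We identify such a feature. It is enough that the axioms have bounded complexity and that the possible worlds be classifiable by invariants nested to a bounded finite depth.

## 2. Induction under a Structure Theory

Shelah [17] divided the complete countable theories into those whose models can be classified and those whose models cannot. A model of a classifiable theory is generated by a tree of small independent pieces. The *depth* of the theory measures the height of these trees. Vector spaces and algebraically closed fields have depth one. A world divided into classes, subclasses and so on, each free to vary in size, has greater depth.

Classifiability by itself says nothing about quantifier complexity, since it is unaffected by the choice of primitive predicates. The first result connecting structure with syntax is Lindström's [13]: a $\Pi_2$ theory with no finite models that is categorical in an infinite cardinal is model complete.

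Later results of this kind have been confined to special cases.

- Ahlbrandt and Baldwin [1] studied categoricity and model completeness at higher quantifier levels. Marker [14] constructed uncountably categorical theories requiring arbitrarily complex axioms.
- Goncharov, Harizanov, Laskowski, Lempp and McCoy [6] proved that trivial strongly minimal theories become model complete when the elements of a model are named. Dolich, Laskowski and Raichev [4] extended this to trivial uncountably categorical theories of Morley rank one.
- Gonzalez, Rossegger and Turetsky [7] bound the complexity of the prime model of an $\omega$-stable theory by the complexity of its axioms.
- For subgraph-closed classes of finite graphs, Gajarský, Pilipczuk, Sokołowski, Stamoulis and Toruńczyk [5] proved that quantifier alternation is bounded exactly when a parameter called tree rank is bounded.

In the other direction, Zhu [19] constructed a complete, universally axiomatized, superstable theory with a type of unbounded quantifier complexity. His example uses trees of unbounded height.

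Our main result, the *AE collapse theorem*, says that for classifiable background knowledge the complexity of the axioms and the depth are the only sources of quantifier alternation. The language may contain relations and functions of any arity. We assume neither finite rank nor triviality of forking.

## 3. Formal Preliminaries

### 3.1. Languages

$L$ is a countable first-order language with identity. The classes $\Sigma_j$ and $\Pi_j$ are defined as usual, with $j$ counting quantifier blocks. A formula has *level* $j$ if it is a Boolean combination of $\Sigma_j$ formulas. Letters such as $a$ and $x$ may denote finite tuples.

The *$j$-type* of a set $X$ in a structure $N$ consists of the level $j$ formulas true there of tuples from $X$. A *$j$-embedding* is an embedding that preserves level $j$ formulas. We write $M\prec_j N$ if inclusion is a $j$-embedding, and $M\prec N$ if it is elementary. A map is *over* $X$ if it fixes $X$ pointwise.

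### 3.2. Theorists and Identification

We use the paradigm of [11]. A *$\Pi_n$ environment* for a countable structure lists the $\Pi_n$ formulas satisfied under some assignment of the variables onto the domain. A *theorist* is any function from finite sequences of data to finite sets of sentences. It need not be computable.

A theorist *AE-identifies* the complete theory of a structure if, on each environment for that structure, each true sentence is entailed by all but finitely many conjectures and each false sentence by only finitely many. We write

$$AE(\Pi_n,L,T)$$

if one theorist does this from $\Pi_n$ data in every countable model of $T$.

### 3.3. Classifiability and Depth

We assume the basic theory of forking, orthogonality and regular types, as in [16].

A complete countable theory is *classifiable* if it is superstable and has neither the dimensional order property nor the omitting types order property. Equivalently, it is superstable, lacks the dimensional order property, and has constructible models over independent pairs of models [17], [2].

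Let $N$ be an a-saturated model, let $a$ realize a regular type $p$ over $N$, and let $N[a]$ be a-prime over $N\cup a$. The depth $\mathrm{dp}(p)$ is the supremum of $\mathrm{dp}(q)+1$, where $q$ ranges over the regular types over $N[a]$ that are orthogonal to $N$. Nonorthogonal regular types have the same depth.

We say that a theory has *depth at most* $d$ if $\mathrm{dp}(p)<d$ for each regular $p$. A possibly incomplete theory is called classifiable, or of depth at most $d$, if **each** of its completions with infinite models is.

### 3.4. Standing Assumptions

Suppose $T$ has $\Pi_m$ axioms, $m\geq2$. Add a predicate for each formula of level at most $m-2$, together with the recursive clauses defining these predicates. The resulting theory has $\Pi_2$ axioms. Classifiability and depth are unchanged, and for $j\ge1$ each new $\Pi_j$ formula translates into an old $\Pi_{j+m-2}$ formula.

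Accordingly, in the lemmas and proofs of Sections 4–6, **$T$ is classifiable and has $\Pi_2$ axioms, and "model" means infinite model of $T$.** Different models may have different complete theories.

## 4. Basic Relations

The first group of facts is standard [3].

**L1.**

(a) If every $\Sigma_{j+1}$ formula over $X$ true in $N$ is true in $N'$, then $N$ has a $j$-embedding over $X$ into an ultrapower of $N'$. In particular, if $M\prec_{j+1}N$, then $N$ has a $j$-embedding over $M$ into an ultrapower $M^U$.

(b) If $M\prec_jN$, then $\Sigma_{j+1}$ formulas pass up and $\Pi_{j+1}$ formulas pass down. So a 1-substructure of a model is a model. Also, if $M\prec N'$ and $M\subseteq N\prec_jN'$, then $M\prec_{j+1}N$.

(c) The union of a $\prec_j$-chain of models is a model and is a $j$-extension of each member. It satisfies each $\Pi_{j+2}$ formula that is true cofinally often in the chain.

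(d) If $M\prec_jN$, then $M^U\prec_jN^U$, and the type of $M^U$ over $N$ is finitely satisfiable in $M$.

Now let $M\prec_{j+1}N$ be models and let $X,Y\subseteq N$. Define

> $X\downarrow^j_MY$ $\Leftrightarrow$ the $j$-type of $X$ over $M\cup Y$ is finitely satisfiable in $M$.

When $M\prec N$, this relation holds for all $j$ exactly when $X$ and $Y$ are independent over $M$ in the sense of forking. We then write $X\downarrow_MY$. The word "independent", without a level, always has this meaning.

**L2.** The relation $\downarrow^j_M$ is symmetric and has the following properties.

- *Stationarity.* If $X\downarrow^j_MY$, then the $j$-type of $X\cup Y$ over $M$ is determined by those of $X$ and of $Y$, regardless of the ambient $(j+1)$-extension of $M$.
- *Transitivity.* If $M\subseteq M'\prec_{j+1}N$, $X\downarrow^j_MM'$ and $X\downarrow^j_{M'}Y$, then $X\downarrow^j_MM'\cup Y$.

*Proof:* Let $a\in X$ and $b\in Y$, and let $\theta(x,y)$ be a level $j$ formula over $M$. Choose ultrafilters $U,V$ on tuples from $M$ that converge, respectively, to the $j$-type of $a$ over $M\cup Y$ and the $j$-type of $b$ over $M$.

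The truth value of $\theta(a,b)$ is $\lim_U\lim_V\theta(x,y)$, evaluated in $M$. Since $M$ is stable, the limits commute. So the value is $\lim_V\theta(a,y)$, which depends only on $V$ and the $j$-type of $a$ over $M$. This gives symmetry and stationarity.

For transitivity, realize the $j$-type of $X$ over $M$ by a set $X'$ whose type over $N$ is finitely satisfiable in $M$. Stationarity over $M$, and then over $M'$, shows that $X$ and $X'$ have the same $j$-type over $M'\cup Y$. □

**L3 (Reflection).** Suppose $M\prec_3N$, $M\subseteq A\subseteq A'$, $M\subseteq B\subseteq B'$, $A,B\prec_2N$, and $A'\downarrow^2_MB'$. If a $\Sigma_2$ formula $\chi(y,z)$ over $A\cup B$ has a solution with $y\in A'$ and $z\in B'$, then it has one with $y\in A$ and $z\in B$.

*Proof:* Collect the parameters and the solution into tuples $a'\in A'$ and $b'\in B'$, and write the formula as $\chi(a',b')$. The $\chi$-type of $b'$ over $A'$ is finitely satisfiable in $M$. By the definability lemma for stable formulas ([16], Chapter 1), $\chi(u,b')$ is equivalent, for $u\in A'$, to a *positive* Boolean combination of formulas $\chi(u,c)$ with $c\in M$.

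That combination is $\Sigma_2$. Since $A\prec_2N$, we may replace $y$ by a tuple from $A$. Now do the same on the other side. □

The next fact is Kaiser's argument for the existence of inductive hulls [9], applied at level $j$.

**L4.** Let $j\ge2$. Suppose $X$ has the same $(j-1)$-type in models $N_1,\dots,N_r$. Then $X$ has that $(j-1)$-type in some model satisfying every $\Pi_j$ formula over $X$ that holds in at least one $N_i$.

*Proof:* By L1(a), build a $\prec_{j-2}$-chain whose members are elementarily equivalent over $X$ to $N_1,\dots,N_r$ in rotation. Apply L1(c) to its union. □

**L5 (Amalgamation).** If $j\ge2$ and $M\prec_jA,B$, then $A$ and $B$ have $j$-embeddings over $M$ into a model in which $A\downarrow^{j-1}_MB$.

*Proof:* Embed $B$ at level $j-1$ in $M^U\subseteq A^U$, and embed $A$ at level $j-1$ in $M^V\subseteq B^V$. By L2, $A\cup B$ has the same $(j-1)$-type in $A^U$ and in $B^V$. Apply L4. □

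## 5. Classifiable Theories and the Shelah–Buechler Theorem

In this section all models are elementary submodels of a large saturated model of one classifiable complete theory. We need two published results.

**Theorem S1** (Shelah [17], Chapters X and XII): If $M\prec A,B$ and $A\downarrow_MB$, then there is a constructible model over $A\cup B$. It is prime, atomic and minimal over $A\cup B$, and each regular type over it is nonorthogonal to $A$ or to $B$.

In particular, every countable model atomic over such a pair is minimal over it.

Write $M\prec_{na}W$ if $M\prec W$ and, for each finite $F\subseteq M$, each formula over $M$ with a solution in $W\setminus M$ has one in $M\setminus\mathrm{acl}(F)$. This holds whenever $M$ is $\aleph_1$-saturated.

**Theorem SB** (Shelah and Buechler [18]; see also [12] and [16], Chapter 8): Let $M\prec_{na}W$.

1. Each $X\subseteq W$ lies in some $M'\prec_{na}W$ that contains $M$ and is dominated by $X$ over $M$.
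2. If $W_0\prec W$ and $W_0\ne W$, then some element of $W$ has a regular type over $W_0$.
3. If $M\prec W_0\prec W$ and such a regular type is nonorthogonal to $M$, then $e\downarrow_MW_0$ for some $e\in W\setminus W_0$.

**Corollary (Splitting):** Let $M\prec W$, with $M$ $\aleph_1$-saturated. Any two subsets of $W$ independent over $M$ extend to elementary submodels $A',B'\supseteq M$, independent over $M$, such that $W$ is atomic over $A'\cup B'$.

*Proof:* Extend the given sets to a maximal independent pair $(A',B')$ in $W$. By SB(1) and maximality, $A',B'\prec_{na}W$. Let $W_0\prec W$ be constructible over $A'\cup B'$.

If $W_0\neq W$, then SB(2), S1 and SB(3) give an element $e\notin W_0$ independent from $W_0$ over one of the two sides. Adding $e$ to that side contradicts maximality. □

We also use these standard facts [16], [17].

- A set atomic over $X\supseteq M$ is dominated by $X$ over the model $M$.
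- If $M$ is $\aleph_1$-saturated, the $\aleph_1$-prime model over $X\supseteq M$ is dominated by $X$ over $M$.
- Nonorthogonal types over an $\aleph_1$-saturated model have realizations that are dependent over it.
- Two types nonorthogonal to the same regular type are nonorthogonal to each other.

**Fact S2:** Assume finite depth, and let $N$ be $\aleph_1$-saturated. Suppose a regular type $q$ is orthogonal to $N$ but not to $N\cup X$. Then some regular $p$ over $N$ is nonorthogonal to $\mathrm{tp}(X/N)$ and has $\mathrm{dp}(p)>\mathrm{dp}(q)$.

Indeed, the a-prime model $N[X]$ is a-prime over $N$ together with an independent set of realizations of regular types, each nonorthogonal to $\mathrm{tp}(X/N)$. In the absence of the dimensional order property, $q$ is nonorthogonal to $N[a]$ for one of these realizations $a$ ([17], Chapter X).

**Theorem S3** (from the main gap [17], [8]): For each finite $e$ there is a finite $d$ with the following property. Every complete countable theory that has infinite models, and at most $\beth_e$ models of cardinality $\beth_\omega$, is classifiable of depth at most $d$.

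## 6. Quantified Data and Classifiable Background Knowledge: The AE Collapse Theorem

**Theorem 1:** Let $T$ be a theory in a countable language with $\Pi_m$ axioms, $m\ge2$. Suppose each completion of $T$ with infinite models is classifiable of depth at most $d$, where $1\le d<\omega$. Then

1. every formula is equivalent in $T$ to a $\Pi_{m+d+10}$ formula, and
2. $AE(\Pi_{m+d+9},L,T)$.

The idea is to turn one of Keisler's sandwiches [3], the device behind the lower bound in [11], into a branch of one of Shelah's trees. If alternation does not collapse, there is a long chain $M_0\subset M_1\subset M_2\subset\cdots$ with $M_i\prec M_{i+2}$ in which no single step is elementary. We can arrange that $M_{i+1}$ dominates $M_{i+2}$ over $M_i$. Each step then looks like a new level of depth.

The difficulty is that the inclusions are not elementary, so there is no evident reason for them to respect forking. Most of the work goes into showing that they do. That result does not involve depth.

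**Theorem 2:** Let $T$ be a theory in a countable language with $\Pi_m$ axioms, $m\ge2$, all of whose completions with infinite models are classifiable. If $M\prec N$ are infinite models of $T$ and $X\downarrow^{m+4}_MY$ in $N$, then $X\downarrow_MY$.

By Section 3.4, we may take $m=2$ in both proofs. We first construct a product of two models over a common substructure that need not be elementary. We then use the product to prove Theorem 2, and finally return to Theorem 1.

### 6.1. Products of Worlds

The first lemma says that a witness present in the usual independent amalgam cannot be omitted from other amalgams. If it could, we could use its presence and absence to define an order.

**Lemma 1:** Let $j\ge2$ and $M\prec_jA$, and let $B$ be $j$-embedded over $M$ in $M^U$. Suppose $N$ is a model in which $A,B\prec_jN$ and $A\downarrow^{j-1}_MB$. Then every $\Sigma_j$ formula over $A\cup B$ true in $A^U$ is true in $N$.

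*Proof of lemma:* Suppose the $\Sigma_j$ formula $\chi(a,b)$ holds in $A^U$ and fails in $N$. Starting from $M$, we build a $\prec_j$-chain containing $j$-embedded copies $B_1,A_1,B_2,A_2,\dots$ of $B$ and $A$ over $M$. We arrange that $\chi(a_i,b_l)$ holds exactly when $i<l$. Let $R$ be the model built so far.

To add $B_l$, pass to $R^U$ and use the copy of $B$ in $M^U$. For each earlier $A_i$ we have $A_i^U\prec_jR^U$, so $\chi(a_i,b_l)$ holds.

To add $A_i$, consider each $l\le i$ separately. Use L5 to amalgamate $N$ with $R$, identifying $B$ with $B_l$. By transitivity, $A\downarrow^{j-1}_MR$ in each of these amalgams. So $A\cup R$ has the same $(j-1)$-type in all of them. By L4, there is a $j$-extension of both $A$ and $R$ in which all the $\Pi_j$ formulas $\neg\chi(a,b_l)$, $l\le i$, hold.

The union of the chain is a model of $T$ with the order property, a contradiction. □

**Lemma 2:** Let $M\prec A,B\prec N$ and $A\downarrow_MB$. In $N$, every satisfiable formula over $A\cup B$ is implied by a satisfiable $\Sigma_1$ formula over $A\cup B$.

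*Proof of lemma:* By Löwenheim–Skolem we may assume that $M,A,B$ are countable, and we may take $N$ to be $\aleph_1$-saturated. We prove the claim for $\Pi_j$ formulas by induction. The case $j=0$ is trivial.

Suppose it holds for $\Pi_{j-1}$, and hence for $\Sigma_j$, but fails for a satisfiable $\Pi_j$ formula $\pi$. Construct a sequence of increasingly strong satisfiable $\Sigma_1$ formulas over $A\cup B$, in variables $x_0,x_1,\dots$. For each tuple $x$ of these variables, carry out the following tasks.

- For each $\Pi_{j-1}$ formula $\psi(x,y)$ over $A\cup B$, with $y$ fresh: if $\psi$ is consistent with the current formula, strengthen that formula to imply $\psi$.
- Strengthen the current formula to imply $\neg\pi(x)$, when $x$ has the appropriate length.

The induction hypothesis permits both steps. For the second, note that no satisfiable $\Sigma_1$ formula implies $\pi$.

Realize the whole sequence in $N$, and let $H$ be the set of values of the variables. By the Tarski–Vaught test, $A\cup B\subseteq H\prec_jN$. Hence $A,B\prec_{j+1}H$ and $A\downarrow^j_MB$ in $H$. Also $H\models\neg\exists x\,\pi$.

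Now embed $B$ elementarily in $M^U$. By stationarity, the $\Sigma_{j+1}$ sentence $\exists x\,\pi$ holds in $A^U$. This contradicts Lemma 1. □

A formula $\delta$ *decides* $\theta$ in a model if it implies $\theta$ or implies $\neg\theta$ there. An *atom over $X$* is a satisfiable $\Sigma_1$ formula over $X$ that decides every $\Sigma_1$ formula over $X$ in the same variables. Whether $\delta$ is an atom, and which $\Sigma_1$ formulas it implies, depend only on the 2-type of $X$.

A model is *thin over $X$* if each of its tuples satisfies an atom over $X$.

**Lemma 3:** Let $N$ be countable and thin over $X$. Let $X$ have the same 2-type in $N'$ as in $N$.

(a) In $N$, each atom isolates a complete type over $X$.

(b) $N$ embeds in $N'$ over $X$. If $N'$ is also countable and thin over $X$, the two are isomorphic over $X$.

(c) If $j\ge 2$ and $X$ has the same $j$-type in both, then every embedding of $N$ in $N'$ over $X$ is a $j$-embedding.

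(d) Suppose $X=X_0\cup Y$, and each tuple from $Y$ satisfies a $\Sigma_1$ formula over $X_0$ that decides all $\Sigma_2$ formulas over $X_0$. Then $N$ is thin over $X_0$.

*Proof of lemma:* If $a$ satisfies the atom $\delta(x)$ and $(a,b)$ satisfies the atom $\delta'(x,y)$, then $\delta$ implies $\exists y\,\delta'$. This implication holds in $N'$ too. So the pairs of tuples satisfying a common atom have the forth property, and also the back property when both models are thin. This proves (a) and (b).

For (c), let a $\Pi_j$ formula $\pi$ hold of $a$ in $N$, and let $\delta$ be an atom true of $a$. By (a), the $\Pi_j$ sentence $\forall x(\delta\to\pi)$ holds in $N$, and hence in $N'$. Embeddings preserve $\delta$. So they preserve all $\Pi_j$ formulas, and therefore all $\Sigma_j$ formulas too.

For (d), let $a$ satisfy the atom $\delta(x,b)$, where $b\in Y$ and the other parameters are in $X_0$. Let $\delta'(y)$ be the given formula for $b$. For each $\Sigma_1$ formula $\theta$ over $X_0$, one of the two $\Pi_2$ formulas $\forall x(\delta(x,y)\to\pm\theta(x))$ holds of $b$. It therefore holds of every solution of $\delta'$. So $\exists y(\delta\wedge\delta')$ is an atom over $X_0$. □

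Let $M\prec_3A,B$ be countable models. Embed $B$ at level 2 in $M^U$. The 2-type of $A\cup B$ in $A^U$ is called the *free type*. By L2, it depends neither on the embedding nor on the order of $A$ and $B$. We say that $A$ and $B$ are *free over $M$* in any model where they have this 2-type.

> A *product* $A\otimes_MB$ is a countable model in which $A$ and $B$ are free over $M$ and which is thin over $A\cup B$.

**Lemma 4:** Let $M\prec_3A,B$ be countable.

(a) In the models where $A$ and $B$ are free over $M$, each atom over $A\cup B$ decides each $\Sigma_2$ formula over $A\cup B$, and does so in the same way in all of them.

(b) The product $A\otimes_MB$ exists and is unique up to isomorphism over $A\cup B$.

*Proof of lemma:* Place $A$ and $B$, by 2-embeddings over $M$, in an $\aleph_1$-saturated $N\succ M$ so that $A\downarrow_MB$. They are then free over $M$. We claim:

> (∗) Every satisfiable $\Pi_1$ formula $\pi$ over $A\cup B$ is implied by a satisfiable $\Sigma_1$ formula over $A\cup B$.

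Extend $A$ and $B$ to independent elementary submodels of $N$. Lemma 2 gives a suitable $\Sigma_1$ formula $\delta$ over the larger pair. The statement $\exists x\,\delta\wedge\forall x(\delta\to\pi)$ is $\Sigma_2$ in the parameters of $\delta$. So L3 moves those parameters into $A\cup B$. This proves (∗), which depends only on the free type.

By (∗), if an atom is consistent with a $\Sigma_2$ formula $\chi$, then it is consistent with some $\Sigma_1$ formula that implies $\chi$. The atom therefore implies $\chi$. Since consistency with $\chi$ is recorded in the free type, (a) follows.

Next we show that each satisfiable $\Sigma_1$ formula $\delta_0(x)$ over $A\cup B$ is implied by an atom. Let $\theta(x;y,z)$ be $\Sigma_1$. By stability, some Boolean combination of the instances $\theta(x;a,b)$, with $a\in A$ and $b\in B$, is consistent with $\delta_0$ and, together with $\delta_0$, decides all these instances. By (∗), this conjunction can be strengthened to a satisfiable $\Sigma_1$ formula.

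Repeating the step, we get increasingly strong satisfiable $\Sigma_1$ formulas $\delta_r$ such that, for each $\theta$, some $\delta_r$ decides all its instances.

Pass to an $\aleph_1$-saturated elementary extension $(N^*,M^*,A^*,B^*)$ of $(N,M,A,B)$. There $A^*\downarrow_{M^*}B^*$, and some $c$ satisfies every $\delta_r$. By Splitting, $N^*$ is atomic over an independent pair of elementary submodels $A'\supseteq A^*$ and $B'\supseteq B^*$. By Lemma 2, the type of $c$ over this pair is isolated by a $\Sigma_1$ formula $\theta(x;a',b')$.

Some $\delta_r$ decides every instance of $\theta$ over $A^*\cup B^*$. Failure to decide an instance is a $\Sigma_2$ condition on its parameters. So by L3, $\delta_r$ also decides $\theta(x;a',b')$, and hence implies it. Thus $\delta_r$ is an atom.

Now build $H\prec_1N$ as in Lemma 2, with tasks that supply witnesses for quantifier-free formulas and make each tuple satisfy an atom. The $\Pi_2$ facts about $A\cup B$ pass down to $H$. The $\Sigma_2$ facts pass down by (∗). So $H$ is a product. Uniqueness is Lemma 3(b). □

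The product has a preservation property like the one Feferman and Vaught established for direct products.

**Lemma 5:** Let $N=A\otimes_MB$ and $j\ge2$. If $M\prec_jA$ and $M\prec_{j+1}B$, then $A\prec_{j+1}N$, and the $j$-type of $B$ over $A$ is finitely satisfiable in $M$.

In particular, we always have $A,B\prec_3N$. If $M\prec A,B$, then $A,B\prec N$ and $A\downarrow_MB$.

*Proof of lemma:* Let $B$ be $j$-embedded in $M^U$, and embed $N$ in $A^U$ over $A\cup B$. By L1 it suffices to show that $N\prec_jA^U$. For $j=2$ this is Lemma 3(c).

For $j>2$, apply the induction hypothesis to both orders of the factors. It gives $A,B\prec_jN$, $A\downarrow^{j-1}_MB$ and $N\prec_{j-1}A^U$. So the $\Sigma_j$ facts about $A\cup B$ pass from $N$ to $A^U$. By Lemma 1 they also pass from $A^U$ to $N$. Now apply Lemma 3(c). □

**Lemma 6:** Let $M\prec_3A$ and $M\prec_3B\prec_3C$, all countable.

(a) Where $A$ and $C$ are free over $M$, each atom over $A\cup B$ is an atom over $A\cup C$.

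(b) $(A\otimes_MB)\otimes_BC$ is a product $A\otimes_MC$.

*Proof of lemma:* For (a), it suffices to work in $A\otimes_MC$. A formula over $A\cup C$ left undecided by the atom would, by L3, yield an undecided formula over $A\cup B$.

For (b), transitivity shows that $A$ and $C$ are free over $M$. By (a) and Lemma 4(a), the atoms satisfied in $A\otimes_MB$ decide all $\Sigma_2$ formulas over $A\cup C$. Apply Lemma 3(d). □

It is convenient to suppress the base. If $P\prec_3E$ and $P\prec_3R$, we call $E$, with its designated base $P$, an *attachment* to $R$, and write $R\otimes E$ for $R\otimes_PE$. Iterated products associate to the left. An infinite iterated product is the union of its finite stages. We have two rules.

**P1.** If $R\prec_3R'$ and $E_0,E_1,\dots$ is a finite or infinite sequence of attachments to $R$, then
$$R'\otimes_R(R\otimes E_0\otimes E_1\otimes\cdots)\cong R'\otimes E_0\otimes E_1\otimes\cdots\quad\text{over }R'.$$

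**P2.** Up to isomorphism over $R$, the order of finitely many attachments to $R$ does not matter.

For finite sequences, P1 follows by repeated use of Lemma 6(b). It passes to unions because atoms remain atoms, by Lemma 6(a). For P2, observe that $R\otimes E\otimes E'$ is the symmetric product $(R\otimes E)\otimes_R(R\otimes E')$.

By P1, an isomorphism over $R$ between iterated products persists when $R$ is replaced by any countable 3-extension.

### 6.2. Independence Has Bounded Complexity

Suppose two parts $A,B$ of a world $Q$ look independent at level $k$. Take two copies of each part. We can join them by copies of $Q$ in parallel, or crosswise. We shall show that the two results become isomorphic after enough other material has been added. So $Q$ cannot contain a link between $A$ and $B$ that first appears at level $k+1$.

**Lemma 7:** Let $k\ge5$, let $M\prec Q$ be countable, and let $M\subseteq A,B\prec_kQ$. If $A\downarrow^k_MB$, then $A\downarrow^{k+1}_MB$.

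*Proof of lemma:* We have $M\prec_{k+1}A,B$. Let $P=A\otimes_MB$. By Lemma 5 and stationarity, $A\cup B$ has the same $k$-type in $P$ and in $Q$. By Lemma 3 we may therefore assume $P\prec_kQ$. Then $M\prec_{k+1}P$.

*Step 1. A symmetric array.*

Place $A$ and $B$ independently, by $k$-embeddings over $M$, in a large saturated elementary extension of $M$. By Lemma 3 this placement extends to a $k$-embedding of $P$.

Choose conjugates $A^i,B^j$ ($i,j<\omega$) of $A,B$ over $M$, forming an independent family. For each $i,j$, choose an automorphism $\gamma^{ij}$ over $M$ carrying $(A,B)$ to $(A^i,B^j)$. Arrange that $P^{ij}=\gamma^{ij}P$ is independent over $A^i\cup B^j$ from the whole family and from the previously chosen $P^{i'j'}$. Then any infinite sequence of the $P^{ij}$ with distinct first indices and distinct second indices is a Morley sequence over $M$.

Let $\Gamma$ be the countable group generated by the $\gamma^{ij}$. Let $R\succ M$ be a countable elementary submodel that contains $P$ and is closed under $\Gamma$.

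*Step 2. A model that absorbs $Q$.*

For $\gamma\in\Gamma$, let $\gamma Q$ denote a copy of $Q$ attached along $\gamma:P\to\gamma P$. List these attachments as $E_0,E_1,\dots$, with each occurring infinitely often. Put
$$R_0=R,\qquad R_{l+1}=R_l\otimes E_l,\qquad N=\bigcup_l R_l.$$
By Lemma 5, $R\prec_kN$.

We claim that $N\prec N\otimes E$ for each $E$ in the list. The argument is a version of Eilenberg's swindle. Fix $l$. By P1, $N\otimes E$ is obtained from $R_l$ by attaching $E,E_l,E_{l+1},\dots$ in that order.

Cut the sequence $E_l,E_{l+1},\dots$ into finite blocks $w_1E,\ w_2E,\dots$. The sequence with $E$ prefixed then consists of the blocks $Ew_1,\ Ew_2,\dots$. Applying P2 block by block gives $N\otimes E\cong N$ over $R_l$. Since $l$ is arbitrary, the inclusion of $N$ is elementary.

It follows from P1 and Lemma 5 that $S\prec S\otimes E$ for every countable $S\succ N$.

Now fix $\gamma\in\Gamma$, and extend it to an isomorphism from $N$ onto a model $N'\supseteq R$. The model $N'$ is also an iterated product of the listed attachments, each used infinitely often. By P1 and the preceding paragraph, $N\otimes_RN'$ is an elementary extension of both $N$ and $N'$. Therefore $\gamma$ preserves the types of tuples from $R$, as computed in $N$.

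In particular, in $N$ each $P^{ij}$ has the same complete type over $M$ as $P$ does. In Steps 3–5 we work in a large saturated elementary extension of $N$. Its theory may differ from that of $Q$, but it is a completion of $T$, so it is classifiable.

*Step 3. A base over which $A$ and $B$ are independent.*

Let $S\succ N$ be $\aleph_1$-saturated. Let $P^\infty$ realize $\lim_i\lim_j\mathrm{tp}(P^{ij}/S)$, where the limits are taken along a nonprincipal ultrafilter. Let $A^\infty,B^\infty$ be its copies of $A,B$.

A formula over $S\cup B^\infty$ that is true of $A^\infty$ is true of some $A^i$. So $A^\infty\downarrow_SB^\infty$.

Also $P^\infty\downarrow^4_MS$. To see this, take a level 4 formula over $S$ true of $P^\infty$. It is true along an infinite sequence of the $P^{ij}$ with distinct first indices and distinct second indices. Since $R\prec_5S$, we can embed $S$ at level 4 over $R$ in an elementary extension of $R$. There the sequence is a Morley sequence over $M$. So the formula has a solution in $M$.

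By Step 2, some automorphism over $M$ carries $P^\infty$ to $P$. The image of $S$ is an $\aleph_1$-saturated model $M'\supseteq M$ such that
$$A\downarrow_{M'}B,\qquad P\downarrow^4_MM'.\tag{1}$$

*Step 4. Splitting the attachment.*

Let $Z_0$ be an elementary submodel containing $M'\cup N$. Place the elementary extension $N\otimes Q$ of $N$ independently from $Z_0$ over $N$. Let $W$ be constructible over their union. Two applications of Splitting give independent pairs of elementary submodels over $M'$,
$$(A,B)\subseteq(A',B')\subseteq(A'',B''),$$
with $Z_0$ atomic over $A'\cup B'$ and $W$ atomic over $A''\cup B''$.

Pass to a countable elementary substructure of this configuration that contains $N\otimes Q$ and is closed under a choice of parameters for the isolating formulas. Keep the same names. The independence and atomicity statements, including (1), remain true. By Lemma 2 and P1,
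$$Z_0=A'\otimes_{M'}B',\qquad W=A''\otimes_{M'}B'',\qquad W=Z_0\otimes Q.$$

Regard $A''$ and $B''$ as attachments with bases $A'$ and $B'$. We claim that
$$Z_0\otimes Q\cong Z_0\otimes A''\otimes B''\quad\text{over }Z_0.\tag{2}$$

By Lemma 6, $Z_0\otimes A''$ is a product $A''\otimes_{M'}B'$. By Lemmas 6(a) and 4(a), the atoms satisfied in $Z_0$ decide $\Sigma_2$ formulas over $A''\cup B'$ in the same way there as in $W$. So $Z_0\cup A''$ has the same 2-type in both models, and $Z_0\otimes A''$ embeds in $W$ over this set.

Repeating the argument on the other side embeds $Z_0\otimes A''\otimes B''$ in $W$ over $Z_0\cup A''\cup B''$. Both models are products $A''\otimes_{M'}B''$, so the embedding is elementary by Lemma 3. It is onto by the minimality in S1. This proves (2).

*Step 5. The exchange.*

Let $A'_0=A'$ and $B'_0=B'$. Choose conjugates $A'_1,B'_1$ over $M'$ so that all four models are independent over $M'$. Let $A_i\subseteq A'_i$ and $B_j\subseteq B'_j$ be the corresponding copies of $A$ and $B$.

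For $i,j\in\{0,1\}$, choose an automorphism $\sigma_{ij}$ over $M'$ extending the maps $A'\to A'_i$ and $B'\to B'_j$. Let $Z$ be a countable elementary submodel containing each $\sigma_{ij}Z_0$.

Transporting our attachments gives $Q_{ij}$ with base $P_{ij}=\sigma_{ij}P$, $A''_i$ with base $A'_i$, and $B''_j$ with base $B'_j$. By (2) and P1, attaching $Q_{ij}$ to any countable 3-extension of $Z$ has the same effect as attaching $A''_i$ and $B''_j$. Hence, by P2,
$$Z\otimes Q_{00}\otimes Q_{11}\cong Z\otimes Q_{01}\otimes Q_{10}\quad\text{over }Z.\tag{3}$$

*Step 6. Return to $Q$.*

The models $\sigma_{00}Z_0$ and $\sigma_{11}Z_0$ are independent over $M'$, since each is dominated by its two sides. By (1) and transitivity, $P_{00}\downarrow^4_MP_{11}$ in $Z$. Likewise $P_{01}\downarrow^4_MP_{10}$. By Lemmas 5 and 3, we may regard
$$D=P_{00}\otimes_MP_{11}\qquad\text{and}\qquad D'=P_{01}\otimes_MP_{10}$$
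as 4-substructures of $Z$.

Both are thin over $X=A_0\cup A_1\cup B_0\cup B_1$. To see this for $D$, put $C=B_0\otimes_MP_{11}$. Two uses of Lemma 6(b) give
$$D\cong P_{00}\otimes_{B_0}C=A_0\otimes_MC,$$
with the isomorphism over $P_{00}\cup P_{11}$. So the atoms satisfied in $P_{00}$ decide all $\Sigma_2$ formulas over $A_0\cup B_0\cup P_{11}$. The symmetric statement holds for $P_{11}$. Now apply Lemma 3(d) twice. The argument for $D'$ is the same.

Since $X$ has the same 2-type in $D$ and $D'$, they are isomorphic over $X$.

By L1(a), choose a countable $Z^+\succ D$ with $Z\prec_3Z^+$. The complete type of $X$ in $Z^+$ is its type in $D$, and hence its type in $D'$. By Lemma 3(c), $D'\prec Z^+$ as well.

By Lemma 6(b), we can write
$$G=D\otimes Q_{00}\otimes Q_{11}=Q_{00}\otimes_MQ_{11},$$
$$G'=D'\otimes Q_{01}\otimes Q_{10}=Q_{01}\otimes_MQ_{10}.$$
By P1, (3) persists over $Z^+$, and it gives
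$$Z^+\otimes_DG\cong Z^+\otimes_{D'}G'\quad\text{over }Z^+.$$

Lemma 5 gives $D\prec_kG$. Since $D\prec Z^+$, a further use of Lemma 5 shows that the left side is a $(k+1)$-extension of $G$. Similarly, the right side is a $(k+1)$-extension of $G'$. Therefore $A_0\cup B_0$ has the same $(k+1)$-type in $G$ and in $G'$.

Finally, $M\prec Q$, so the factors of $G$ and of $G'$ are elementary and independent over $M$. In $G$, both $A_0$ and $B_0$ lie in $Q_{00}$, and their type is that of $A\cup B$ in $Q$. In $G'$, they lie in different factors and so are independent. Hence $A\downarrow^{k+1}_MB$ in $Q$. □

*Proof of Theorem 2:* By Löwenheim–Skolem we may assume that $M\prec N$ are countable. We may also assume $M\subseteq X,Y$. It suffices to show, for each $k\ge5$, that $X\downarrow^{k+1}_MY$ implies $X\downarrow^{k+2}_MY$.

Place $X$ in the first factor of $N\otimes_MN$, and $Y$ in the second. By stationarity, $X\cup Y$ has the same $(k+1)$-type there as in $N$. So $N\otimes_MN$ has a $k$-embedding over $X\cup Y$ into a countable $N_1\succ N$.

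Let $A_1\supseteq X$ and $B_1\supseteq Y$ be the images of the factors. Lemma 7 gives $A_1\downarrow^{k+1}_MB_1$. Moreover, $A_1$ contains witnesses for all the $\Sigma_{k+1}$ formulas over $X$ true in $N$, and $B_1$ does the same for $Y$.

Repeat the construction with $(N_1,A_1,B_1)$ in place of $(N,X,Y)$, and continue. The unions satisfy $A_\omega,B_\omega\prec_{k+1}N_\omega$ and $A_\omega\downarrow^{k+1}_MB_\omega$. Lemma 7, now at level $k+1$, gives $X\downarrow^{k+2}_MY$. □

### 6.3. From Sandwiches to Depth

*Proof of Theorem 1:* Let $n=d+11$. We show that $M_0\prec_nM_1$ implies $M_0\prec M_1$ for all models of $T$. This is trivial if $M_0$ is finite. Suppose it fails for an infinite pair. Passing to an elementary extension of the pair, we may take both models to be $\aleph_1$-saturated.

For $i=0,\dots,d-1$, given $M_i\prec_{n-i}M_{i+1}$, embed $M_{i+1}$ at level $n-i-1$ over $M_i$ in a large saturated elementary extension of $M_i$. Let $M_{i+2}$ be $\aleph_1$-prime over $M_{i+1}$ there. Then:

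- $M_0\prec_{11}M_1\prec_{11}\cdots\prec_{11}M_{d+1}$, and all are $\aleph_1$-saturated;
- $M_i\prec M_{i+2}$;
- in the theory of $M_{i+2}$, the set $M_{i+1}$ dominates $M_{i+2}$ over $M_i$.

If $M_{i+1}\prec M_{i+2}$, then $M_i\prec M_{i+1}$. So no step is elementary, and every step is proper.

Next we place this chain inside an elementary one. Put $N_0=M_0$. Given $M_i\prec_{10}N_i$, embed $M_{i+1}$ at level 10 over $M_i$ in $M_i^U$. Let $N_{i+1}$ be an $\aleph_1$-saturated elementary extension of $N_i^U$. Then $M_{i+1}\prec_{10}N_{i+1}$. For $0\le i\le d$, the type
$$q_i=\mathrm{tp}(M_{i+1}/N_i)$$
is nonalgebraic and finitely satisfiable in $M_i$.

**Lemma 8:** For $i<d$, the type $q_{i+1}$ is orthogonal to $N_i$.

*Proof of lemma:* Write $M,M',M''$ for $M_i,M_{i+1},M_{i+2}$, and $N,N'$ for $N_i,N_{i+1}$. Suppose the lemma fails. Then in some $W\succ N_{i+2}$ there are tuples $c\in M''$ and $g$ such that $g\downarrow_NN'$ and $g$ forks with $c$ over $N'$.

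By Theorem 2, some level 6 formula $\theta(x,c,e)$, with $e\in N'$, is true of $g$ and has no solution in $N'$. We shall copy this configuration into the theory of $M''$, where it contradicts domination.

Take a countable elementary substructure $(\bar W,\bar M,\bar M',\bar N,\bar N')$ of $(W,M,M',N,N')$ containing $g,c,e$. Elementarity gives $g\downarrow_{\bar N}\bar N'$. Together with the finite satisfiability of $q_i$ and $q_{i+1}$, it also gives
$$\bar N\downarrow^9_{\bar M}\bar M',\qquad M\downarrow^9_{\bar M}\bar M',\qquad \bar N'\downarrow^9_{\bar M'}c,\qquad M'\downarrow^9_{\bar M'}c.$$

By saturation, realize in $M$ the 9-type of $\bar N$ over $\bar M$. By the first two relations and stationarity, the realization has the same 9-type over $\bar M'$ as $\bar N$ does. By saturation of $M'$, this correspondence extends to an 8-embedding
$$h:\bar N'\to M'$$
over $\bar M'$, with $h\bar N\subseteq M$. By the last two relations, $h$ together with the identity on $c$ preserves level 8 formulas.

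Embed $\bar W$ elementarily over $\bar N'$ in an ultrapower $(\bar N')^V$. The map $h$ then induces an 8-embedding of $\bar W$ in $(M')^V$. Let $g_1,c_1$ be the images of $g,c$. Their type over $M'$ is finitely satisfiable in $h\bar N'$.

By transitivity, $g_1\downarrow^7_{h\bar N}M'$. By stationarity over $h\bar N'$, the tuples $c_1$ and $c$ have the same 7-type over $M'$.

So in an elementary extension of $M''$ there is a $g_2$ such that $(g_2,c)$ and $(g_1,c_1)$ have the same 6-type over $M'$. In particular, $\theta(g_2,c,he)$ holds and $g_2\downarrow^6_{h\bar N}M'$. It follows that $g_2\downarrow^6_MM'$.

Since $M\prec M''$, Theorem 2 gives $g_2\downarrow_MM'$. Domination gives $g_2\downarrow_MM''$, and transitivity gives $g_2\downarrow^6_{h\bar N}M''$.

Thus $\theta(hu,c,he)$ holds for some $u\in\bar N$. Then $\theta(u,c,e)$ holds, contrary to the choice of $\theta$. □

*Proof of Theorem 1, continued:* Choose a regular type $p_d$ nonorthogonal to $q_d$. Suppose we have a regular $p_{i+1}$ nonorthogonal to $q_{i+1}$.

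Since $q_{i+1}$ does not fork over $M_{i+1}$, the type $p_{i+1}$ is nonorthogonal to $N_i\cup M_{i+1}$. By Lemma 8 and regularity, it is orthogonal to $N_i$. Fact S2 gives a regular $p_i$, nonorthogonal to $q_i$, with $\mathrm{dp}(p_i)>\mathrm{dp}(p_{i+1})$. After $d$ steps we have $\mathrm{dp}(p_0)\ge d$, a contradiction.

So every $n$-embedding between models of $T$ is elementary. Add predicates for the formulas of level at most $n$ and apply the Łoś–Tarski theorem. It follows that every formula is equivalent in $T$ to a $\Pi_{n+1}$ formula. By Section 3.4, this proves part 1.

For part 2, return to the original language and put $n=m+d+9$. Enumerate the sentences as $h_0,h_1,\dots$. For each $h_i$, fix an equivalent $\forall x\,\neg\pi_i(x)$ with $\pi_i\in\Pi_n$.

The theorist watches for counterexamples, as in [11]. At stage $s$, for each $i\le s$, it guesses $\neg h_i$ if an instance of $\pi_i$ has appeared in the data, and $h_i$ otherwise. It conjectures the longest consistent initial segment of these guesses.

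Every object receives a name, so each guess eventually becomes and remains correct. Each true sentence is therefore included in all but finitely many conjectures. Each false sentence eventually ceases to be entailed, because its negation is included and the conjectures are consistent. □

Theorem 1 has the following consequences. Call $T$ *boundedly axiomatized* if it has $\Pi_m$ axioms for some $m$. Every finitely axiomatized theory is of this kind.

**Positive results**

- **Cor. 1.1:** Let $T$ be countable and boundedly axiomatized. Either $AE(\Pi_n,L,T)$ for some $n$, or $T$ has at least $\beth_\omega$ nonisomorphic models of cardinality $\beth_\omega$.
- **Cor. 1.2:** Let $T$ be countable with $\Pi_m$ axioms, $m\ge2$. If each completion of $T$ with infinite models is uncountably categorical, then $AE(\Pi_{m+10},L,T)$.
- **Cor. 1.3:** Under the hypotheses of Theorem 1, each completion of $T$, and each complete type consistent with $T$, is axiomatized by $\Pi_{m+d+10}$ formulas.

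*Proof:* If $T$ has fewer than $\beth_\omega$ models of cardinality $\beth_\omega$, then it has at most $\beth_e$ for some finite $e$. Theorem S3 then supplies one depth bound for all its completions, and Corollary 1.1 follows. Uncountably categorical theories are classifiable of depth one, which gives Corollary 1.2. Corollary 1.3 is immediate from part 1 of the theorem. □

### 6.4. Discussion

Corollary 1.1 connects two apparently unrelated matters. The theorist lives in a countable world and has seen only finitely many data at any time. Yet a count of the uncountable worlds allowed by its assumptions can guarantee its success.

The reason is that a sentence which resists bounded data must distinguish worlds that agree through many quantifier alternations. When the axioms are much simpler than the sentence, they cannot prevent the differences between these worlds from being copied and recombined. The copies then either destroy classifiability or add new levels of depth.

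This explains why the hypothesis concerns all completions of $T$. Lemmas 1 and 7 both leave the complete theory in which they begin. For a complete theory the distinction disappears. Corollary 1.3 then shows that an example like Zhu's [19] cannot be classifiable of finite depth.

The condition in Theorem 1 is sufficient but not necessary. The theory of dense linear orders without endpoints has the maximum number of uncountable models, and it eliminates quantifiers.

## 7. Lower Bounds

We now show that the contribution of depth in Theorem 1 is real. The example is the familiar alternating game on a tree; similar trees are used in [5] and [19].

**Theorem 3:** For each $d\ge2$ there is a finitely axiomatized universal theory $T_d$, classifiable of depth at most $d$, such that not $AE(\Pi_{d-2},L,T_d)$.

*Proof:* Let $T_d$ say that $E_1,\dots,E_{d-1}$ are equivalence relations, each refining its predecessor. Let the language also contain an unconstrained unary predicate $C$.

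The models are trees of height $d$ with colored leaves, the standard examples of classifiable structures of depth at most $d$. Forking is governed by shared classes, and the type of a new node at height $i$ has depth at most $d-i$.

Take the domain $\omega^d$, with $E_i$ relating sequences that agree in their first $i$ coordinates. Some sentence $h$ expresses
$$\exists i_1\,\forall i_2\,\exists i_3\cdots\ C(i_1,\dots,i_d).$$
The set of colorings satisfying $h$ is $\boldsymbol\Sigma^0_d$-complete, and so is not $\boldsymbol\Delta^0_d$ [10].

Fix an assignment onto the domain and a list of all $\Pi_{d-2}$ formulas. For each coloring, form an environment by replacing the false formulas on the list with a tautology.

Whether a theorist's conjecture at a given stage entails $h$ depends on finitely many of these truth values. So it is a $\boldsymbol\Delta^0_{d-1}$ condition on the coloring. If the theorist succeeded, the truth value of $h$ would be the pointwise limit of these conditions. It would then be $\boldsymbol\Delta^0_d$, a contradiction. □

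**Negative results**

- **Cor. 3.1:** For $d\ge2$, the least level of data that suffices for all classifiable $\Pi_2$ theories of depth at most $d$ lies between $d-1$ and $d+11$.
- **Cor. 3.2:** There is a countable universal theory $T$, each of whose completions with infinite models is classifiable of finite depth, such that $AE(\Pi_n,L,T)$ fails for every $n$. Under the generalized continuum hypothesis, it has exactly $\beth_\omega$ models of cardinality $\beth_\omega$. So under that hypothesis the threshold in Corollary 1.1 cannot be raised.

*Proof:* Corollary 3.1 combines Theorems 1 and 3.

For Corollary 3.2, give the $T_d$ disjoint vocabularies and add unary predicates $F_d$, each constant on the domain. Say that at most one $F_d$ holds, that $F_d$ implies $T_d$, and that the relations of $T_d$ are empty when $F_d$ fails. By Theorem 3, no level of data suffices.

Under the generalized continuum hypothesis, $\beth_\omega=\aleph_\omega$. Counting colored trees shows that each $T_d$ has fewer than $\beth_\omega$ models of this cardinality. So $T$ has at most $\beth_\omega$ of them, and Corollary 1.1 gives equality. □

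The complexity of the axioms cannot be dropped from part 1 of Theorem 1 either. A complete theory in which every formula has a $\Pi_n$ equivalent has $\Pi_{n+2}$ axioms. Marker's theories [14] have depth one and require axioms of arbitrarily high complexity.

## 8. Open Questions

We have made no attempt to minimize the additive constant. It would be useful to close the interval in Corollary 3.1.

Theorem 2 uses classifiability to construct products and to split attachments. Lemmas 1 and 2 need only stability. We do not know whether forking over models has bounded quantifier complexity in every boundedly axiomatized theory whose completions are all stable.

Corollary 1.1 counts uncountable models. Does the AE hierarchy also collapse for every boundedly axiomatized theory with only countably many countable models?

Finally, suppose that $T$ is recursively axiomatized and satisfies the hypotheses of Theorem 1. The equivalents used by our theorist can then be found by searching for proofs, so its individual guesses are computable. Assembling them into consistent conjectures requires a consistency test, as it does in [11]. We have not determined for which classifiable background theories that test can be avoided.

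## 9. Conclusion

The AE hierarchy shows that, in general, more complex theories demand more complex evidence. For classifiable background knowledge with bounded axioms and bounded finite depth, the demand stops growing. It stops by a level given by the complexity of the axioms, plus the depth, plus an absolute constant. The contribution of depth cannot be reduced by more than a constant.

The proof connects two constructions that arose for different purposes. A Keisler sandwich is what allows a skeptic to keep a theorist from converging. A chain of successively orthogonal types is what allows a theory to have many models. Under bounded axioms and classifiability, every long sandwich that fails to be elementary yields a long chain of the second kind.
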